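# Tight Bounds for Partition-and-Merge Compression of Tsetlin Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A Tsetlin Machine can be compressed by selecting a smallest set of clauses that separates all differently classified training samples. To make this scale, Szeider (2026) splits the samples at random into $p$ parts, solves each part, and merges the solutions. Pairs from different parts receive no guarantee. We determine the worst-case loss up to constant factors, assuming that samples are assigned to parts independently and that parts are solved without communication. For a machine with $m$ clauses, the worst-case expected number of unseparated pairs is $\Theta(pm\lambda)$, where $\lambda$ is the expected maximum load of $m$ balls in $p$ bins. This bound does not depend on the number of samples. If each part selects at most $k$ clauses, the best pattern dictionary errs on $O(\min\{pm,\ p^2k\log(em/k)/\log p\})$ training samples in expectation. This is tight on instances with optimum at most $k$, provided that $\min\{k,m/p\}$ is at least a large constant times $\log(p\log m)$. Both lower bounds hold for every choice of minimum-cardinality solutions in the parts.

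## 1. Introduction

A Tsetlin Machine (TM) classifies a Boolean input by a vote among conjunctive clauses (Granmo, 2018). A machine with fewer clauses is easier to read and cheaper to run. Szeider (2026) compresses a trained TM by solving the *Minimum Discriminating Clause Set* (MDCS) problem: select as few clauses as possible so that any two differently classified training samples disagree on a selected clause. A dictionary then maps the outputs of the selected clauses to a label.

**The cross-partition problem.** The MaxSAT encoding of MDCS has up to $n^2/4$ constraints for $n$ samples. Szeider therefore uses *partition-and-merge*, which solves $p$ random parts separately and returns the union of the solutions. On average, only a $1/p$ fraction of the pairs reaches a solver. In his experiments the union separates almost all other pairs as well, and the largest failure rate occurs on the smallest dataset. He notes that there is no formal guarantee for these pairs.

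**Our results.** We prove such a guarantee and show that it cannot be improved. Throughout, each sample chooses its part independently and uniformly, and the parts are solved without communication.

Let the TM have $m$ clauses, and let $\lambda(m,p)$ be the expected maximum load of $m$ balls thrown into $p$ bins. The expected number of unseparated pairs is $O(pm\,\lambda(m,p))$ for every dataset and every such solver (Theorem 4.4). Some instances force this many, however ties between minimum-cardinality solutions are broken (Theorem 5.2). Standard estimates of $\lambda$ (see Raab & Steger, 1998) give the following values.

| Regime | Worst-case expected number of unseparated pairs |
|---|---|
| $m\ge p\ln p$ | $\Theta(m^2)$ |
| $m=p$ | $\Theta(p^2\log p/\log\log p)$ |
| $m\le p^{1-\gamma}$, fixed $\gamma>0$ | $\Theta(pm)$ |

In particular, going from two parts to $m/\ln m$ parts changes the worst case by only a constant factor.

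We also count the training samples on which the best dictionary disagrees with the TM. If each part selects at most $k$ clauses, their expected number is

$$O\Bigl(\min\Bigl\{pm,\ \frac{p^2k\ln(em/k)}{\ln p}\Bigr\}\Bigr)$$

(Theorem 4.5). Instances with MDCS optimum at most $k$ attain this bound whenever $\min\{k,m/p\}\ge C\ln(p\ln m)$, for an absolute constant $C$ (Theorem 5.5).

**Our approach.** It is not enough to know that the merged set separates the pairs inside each part. Sets with that property can leave $\Omega(pm^2/\log p)$ pairs unseparated (Section 6). We also use the fact that a solver does not know how the samples outside its part are divided. Our lower bound for pairs makes the most heavily loaded part choose a different kind of solution from all the others.

## 2. Background

### 2.1. Tsetlin Machines

A TM $T=(\mathcal C^+,\mathcal C^-)$ consists of disjoint sets of *positive* and *negative* clauses, each a conjunction of literals. We write $\mathcal C=\mathcal C^+\cup\mathcal C^-$ and $m=|\mathcal C|$. A sample *fires* the clauses it satisfies. Its *label* is positive if it fires at least as many positive as negative clauses, and negative otherwise.

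A set $\mathcal K\subseteq\mathcal C$ *separates* two samples if some clause of $\mathcal K$ is fired by exactly one of them. It is *feasible* for a set of samples if it separates every two of them that have different labels. Given a training set $\mathcal X$ of $n$ samples, MDCS asks for a smallest set feasible for $\mathcal X$.

### 2.2. Probabilistic Tools

Let $N$ be a sum of independent indicators with mean $\mu$. For $z>0$ and $\mu'\ge\mu$, the Chernoff bounds give

$$\Pr[N\le\mu/2]\le e^{-\mu/8},\qquad \Pr[N\ge z]\le(e\mu/z)^z,\qquad \Pr[N\ge4\mu'/3]\le e^{-\mu'/27}.\tag{1}$$

Suppose that balls are thrown independently into bins, and that the event $E_i$ depends only on the set of balls in bin $i$. If all $E_i$ are increasing, or all are decreasing, then negative association (Dubhashi & Ranjan, 1998) gives

$$\Pr\Bigl[\bigcap_iE_i\Bigr]\le\prod_i\Pr[E_i].\tag{2}$$

The function $\lambda(\cdot,p)$ is nondecreasing and subadditive, and $\lambda(m,p)\ge\max\{1,m/p\}$ for $m\ge1$.

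**Lemma 2.1.** *Let $Y_1,\dots,Y_M\ge0$ satisfy $\Pr[Y_j\ge y]\le e^{-y/\beta}$ for all $y>0$. Then $\max_jY_j\le\beta(\ln M+\xi)$ for a random variable $\xi\ge0$ with $\mathbb E\xi\le1$ and $\mathbb E\xi^2\le2$.*

*Proof.* Let $\xi$ be the positive part of $\max_jY_j/\beta-\ln M$. A union bound gives $\Pr[\xi\ge x]\le e^{-x}$ for $x>0$. Integrating gives both moments. $\square$

### 2.3. Related Work

**Partitioning for MaxSAT.** Szeider (2026) adapts partitioning from Ghosh & Meel (2019), who process the parts in sequence to learn classification rules. We know of no earlier analysis of the pairs that the merged MDCS solution misses.

**Feature Selection.** MDCS is the minimum feature set problem of Almuallim & Dietterich (1994), with clauses as features. Beretta et al. (2025) determine its sample complexity. With $H=k\ln(em/k)$, they show that $O((\sqrt{2^kH}+H)/\varepsilon)$ independent examples suffice for every consistent set of $k$ features to support a decoder of error $\varepsilon$, with good probability. Applied to one part, this corresponds to $O(p(\sqrt{2^kH}+H))$ errors, which is exponential in $k$. Our Lemma 4.1 is a finite-population counterpart of their collision estimate, and our bounds are at most linear in $k$.

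**Constraint Sampling.** Solving a random sample of constraints and counting the violated ones is a classical technique (Clarkson, 1995; Gärtner & Welzl, 2001). So is the union bound over candidate solutions (Blumer et al., 1987). These results do not apply directly, because the pairs inside a part are strongly dependent. Conditioning on one subsample to analyze another is an idea we take from optimal PAC learning (Simon, 2015; Hanneke, 2016).

**Counting Colorings.** The partition is a proper $p$-coloring of the graph of unseparated pairs. For fixed $p\ge3$, Loh et al. (2010) show that the largest probability that a random coloring of a graph with $M$ edges is proper is $\exp(-(c_p+o(1))\sqrt M)$, where $c_p=2\sqrt{\ln(p/(p-1))\ln p}$. For large $m$, a union bound over clause sets then gives a bound of order $pm^2/\log p$. Theorem 4.4 removes the factor $p/\log p$ in this regime.

## 3. Problem Formulation

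### 3.1. Partition-and-Merge

Fix $p\ge2$. Each sample is placed independently and uniformly in one of the parts $\mathcal X_1,\dots,\mathcal X_p$. For each $i$, a solver returns a set $\mathcal K_i$ feasible for $\mathcal X_i$. For $S\subseteq[p]$ we write $\mathcal K_S=\bigcup_{i\in S}\mathcal K_i$. The *merged set* is $\mathcal K_*=\mathcal K_{[p]}$.

**Definition 3.1.** The solver is *local* if $\mathcal K_i$ is determined by $i$, the part $\mathcal X_i$, the instance $(T,\mathcal X)$, and a random seed independent of the partition. It is *exact* if every $\mathcal K_i$ has minimum cardinality among the sets feasible for $\mathcal X_i$.

Local solvers include heuristics and MaxSAT solvers with arbitrary clause weights. In upper bounds we condition on the seed. Our lower bounds allow exact solvers that are not local.

### 3.2. Violations and Errors

A *cell* of $\mathcal K$ is a maximal set of samples that agree on all clauses of $\mathcal K$. For a cell $Z$, let $r_Z\le s_Z$ be the sizes of its two label classes. We call these classes its *minority* and its *majority*, breaking ties by a fixed rule. The cell is *light* if $s_Z\le p$, and *heavy* otherwise.

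**Definition 3.2.** A *violation* of $\mathcal K$ is a pair of differently labeled samples in the same cell. We set

$$\operatorname{viol}(\mathcal K)=\sum_Zr_Zs_Z,\qquad \operatorname{err}(\mathcal K)=\sum_Zr_Z.$$

Thus $\operatorname{viol}(\mathcal K)$ counts the unseparated pairs. Every decoder that reads only the outputs of $\mathcal K$ disagrees with $T$ on at least $\operatorname{err}(\mathcal K)$ training samples, and the dictionary of majority labels attains this number. It is also the maximum number of pairwise disjoint violations. Adding clauses increases neither quantity.

All constants in $O(\cdot)$ and $\Omega(\cdot)$ below are absolute.

## 4. Guarantees for the Merged Set

### 4.1. Consequences of Feasibility

Define $\Phi(\mathcal K)=\sum_Zr_Z\min\{s_Z,p\}$. The light cells of $\mathcal K$ contain at most $\Phi(\mathcal K)$ violations. The heavy cells contain at most $\Phi(\mathcal K)/p$ minority samples.

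**Lemma 4.1.** *For fixed $\mathcal K$ and $S\subseteq[p]$, the probability that $\mathcal K$ is feasible for every $\mathcal X_i$ with $i\in S$ is at most $\exp(-|S|\Phi(\mathcal K)/(4p^2))$.*

*Proof.* Fix a cell $Z$ and put $a=r_Z/p$ and $b=s_Z/p$. A given part misses at least one label class of $Z$ with probability at most

$$1-(1-e^{-a})(1-e^{-b})\le\exp(-a\min\{b,1\}/4).$$

For $a\le1$, the inequality follows from $1-e^{-x}\ge\min\{x,1\}/2$. For $a>1$, the left side is at most $2e^{-a}\le e^{-a/4}$. By (2), we may multiply these bounds over $i\in S$. Different cells are placed independently, so we may also multiply over $Z$. $\square$

Let $a_Z$ and $b_Z$ be the numbers of parts that meet the minority and the majority of $Z$, respectively. Define

$$\Psi_1(\mathcal K)=\sum_Za_Zs_Z,\qquad \Psi_2(\mathcal K)=\sum_Zb_Zr_Z.$$

**Lemma 4.2.** *For every solver and $j\in\{1,2\}$, we have $\Psi_j(\mathcal K_*)\le p(m\ln2+\xi_j)$, where $\xi_j\ge0$, $\mathbb E\xi_j\le1$ and $\mathbb E\xi_j^2\le2$.*

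*Proof.* Fix $\mathcal K$ and reveal the parts of all its minority samples. This determines $\Psi_1(\mathcal K)$. For $\mathcal K$ to be feasible for every part, each majority sample of each cell $Z$ must avoid $a_Z$ given parts. This has probability

$$\prod_Z(1-a_Z/p)^{s_Z}\le e^{-\Psi_1(\mathcal K)/p}.$$

Let $Y_{\mathcal K}$ equal $\Psi_1(\mathcal K)$ if $\mathcal K$ is feasible for every part, and $0$ otherwise. Then $\Pr[Y_{\mathcal K}\ge y]\le e^{-y/p}$. Since $\mathcal K_*$ is feasible for every part, Lemma 2.1 with $M=2^m$ gives the claim for $j=1$. For $j=2$, reveal the majority samples first. $\square$

**Corollary 4.3.** *For every solver, $\mathbb E\operatorname{err}(\mathcal K_*)\le p(m\ln2+1)$.*

*Proof.* If $r_Z\ge1$, then $a_Z\ge1$, so $r_Z\le a_Zs_Z$. Hence $\operatorname{err}\le\Psi_1$. $\square$

### 4.2. Unseparated Pairs

For $p\ge3$, split $[p]$ into three sets whose sizes differ by at most one. We call them *thirds*. Each has size between $p/5$ and $p/2$. A sample or pair *avoids* a third $S$ if it is disjoint from $\bigcup_{i\in S}\mathcal X_i$. A pair meets at most two parts, so every pair avoids some third.

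**Theorem 4.4.** *For every instance and every local solver, $\mathbb E\operatorname{viol}(\mathcal K_*)=O(pm\,\lambda(m,p))$.*

*Proof.* Write $\Psi_j=\Psi_j(\mathcal K_*)$. We always have $\operatorname{viol}(\mathcal K_*)\le\Psi_1^2$. For $p=2$, Lemma 4.2 therefore gives the bound $O(m^2)$, which suffices because $\lambda(m,2)\ge m/2$.

Let $p\ge3$ and fix a third $S$. It suffices to bound the number $V_S$ of violations of $\mathcal K_*$ that avoid $S$. By Lemmas 4.1 and 2.1, with $\beta=20p$,

$$\Phi(\mathcal K_S)\le20p(m\ln2+\xi).\tag{3}$$

Let $W$ consist of those minority samples of heavy cells of $\mathcal K_S$ that avoid $S$. Then $|W|\le\Phi(\mathcal K_S)/p$, so $\mathbb E|W|^2=O(m^2)$. Put $L=\max_i|W\cap\mathcal X_i|$.

Every violation counted by $V_S$ lies in a light cell of $\mathcal K_S$ or has an endpoint in $W$. There are at most $\Phi(\mathcal K_S)$ of the first kind.

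To count the second kind, group the samples of $W$ by their part, their label, and their cell under $\mathcal K_*$. Each group has at most $L$ members. The number of violations containing a given member is the number of oppositely labeled samples in its cell. Summed once over each nonempty group, these numbers total at most $\Psi_1+\Psi_2$. Hence

$$V_S\le\Phi(\mathcal K_S)+L(\Psi_1+\Psi_2)\le\Phi(\mathcal K_S)+2pmL+p|W|(\xi_1+\xi_2),$$

where the last step uses Lemma 4.2 and $L\le|W|$. By (3) and Cauchy–Schwarz, the first and last terms have expectation $O(pm)$.

It remains to show that $\mathbb EL=O(\lambda(m,p))$. Condition on the parts $\mathcal X_i$ with $i\in S$. By locality, this fixes $\mathcal K_S$ and therefore $W$. The members of $W$ are still independent and uniform over the other $p'\ge p/2$ parts. The conditional expectation of $L$ is thus $\lambda(w,p')$, where $w=|W|$.

If $2w$ balls are thrown into $p$ bins, then with probability at least $1/2$ at least $w$ of them land in the first $p'$ bins. Consequently

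$$\lambda(w,p')\le2\lambda(2w,p)\le2\lceil2w/m\rceil\lambda(m,p).$$

Since $\mathbb E|W|=O(m)$, the theorem follows. $\square$

### 4.3. Dictionary Errors

Corollary 4.3 can be improved when the local solutions are small. If the MDCS optimum of the whole instance is at most $k$, an exact solver selects at most $k$ clauses in each part.

**Theorem 4.5.** *Let $1\le k\le m$ and $H=k\ln(em/k)$. If a local solver always selects at most $k$ clauses per part, then*

$$\mathbb E\operatorname{err}(\mathcal K_*)=O\bigl(\min\{pm,\ p^2H/\ln p\}\bigr).$$

*Proof.* By Corollary 4.3, only the second bound needs proof. We have $H\ge\ln(em)\ge1$. If $H<\ln p$, then $em<p$. As $x/\ln x$ increases for $x\ge e$, this gives $pm\le p^2H/\ln p$, and we are done. So assume $H\ge\ln p$.

There are at most $e^H$ sets of at most $k$ clauses. Lemmas 4.1 and 2.1, applied to a single part, give

$$\mathbb E\Phi(\mathcal K_i)\le4p^2(H+1)\le8p^2H.\tag{4}$$

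Since $\operatorname{err}(\mathcal K_*)\le\Phi(\mathcal K_1)$, this settles all $p$ below any fixed constant. Put $\delta=p^{-1/2}$ and assume that $p$ is large enough that $32e\delta\le p^{-1/4}$.

Fix a third, say $S=\{1,\dots,\sigma\}$. It suffices to bound the maximum number of disjoint violations of $\mathcal K_*$ that avoid $S$. At most $\Phi(\mathcal K_1)/p$ of them lie in heavy cells of $\mathcal K_1$, because each uses a different minority sample. By (4), these contribute $O(pH)$ in expectation.

For $1\le j\le\sigma$, let $G_j$ be the graph of those violations of $\mathcal K_{[j]}$ that lie in light cells of $\mathcal K_1$ and are disjoint from $\mathcal X_1\cup\dots\cup\mathcal X_j$. Its components are complete bipartite graphs with sides of size at most $p$. Let $Y_j$ be its number of edges. Then $G_{j+1}\subseteq G_j$ and $Y_1\le\Phi(\mathcal K_1)$. The violations still to be counted are edges of $G_\sigma$.

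Set $y_0=96p^2H/\ln p$. We claim that for $j<\sigma$,

$$\mathbb E[Y_{j+1}\mid\mathcal X_1,\dots,\mathcal X_j]\le(1-\delta/2)Y_j\quad\text{whenever }Y_j\ge y_0.\tag{5}$$

By locality, the conditioning fixes $G_j$. Its vertices enter $\mathcal X_{j+1}$ independently, each with probability $1/(p-j)\in[1/p,2/p]$. Put $z=Y_j/(8p^2)$, so that $z\ge12H/\ln p\ge12$.

Let $N$ count the components that have an edge inside $\mathcal X_{j+1}$. A component with sides $r,s\le p$ is counted with probability at least $rs/(4p^2)$, independently of the others. So $\mathbb EN\ge2z$, and (1) gives $\Pr[N<z]\le e^{-z/4}\le e^{-3}$.

Call a set of at most $k$ clauses *weak* if it separates fewer than $\delta Y_j$ edges of $G_j$. For a fixed weak set, let $N'$ count the components in which it separates an edge lying inside $\mathcal X_{j+1}$. This is a sum of independent indicators with mean at most $4\delta Y_j/p^2=32\delta z$. By (1),

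$$\Pr[N'\ge z]\le(32e\delta)^z\le p^{-z/4}\le e^{-3H}.$$

If this set is feasible for $\mathcal X_{j+1}$, then $N'=N$. A union bound now shows that $\mathcal K_{j+1}$ is weak with probability at most $e^{-3}+e^{-2H}<1/2$. When it is not weak, $Y_{j+1}\le(1-\delta)Y_j$. This proves (5).

Because $Y_j$ never increases, (5) shows that the expectation of $Y_j\mathbf 1[Y_j\ge y_0]$ shrinks by a factor $1-\delta/2$ in each step. Since $\sigma\ge p/5$,

$$\mathbb EY_\sigma\le y_0+8p^2H\exp\Bigl(-\frac{p/5-1}{2\sqrt p}\Bigr)=O(p^2H/\ln p).\qquad\square$$

## 5. Matching Lower Bounds

### 5.1. Specifying Instances

We specify an instance by listing its clauses and saying which clauses each sample fires. Any such description is realized by making each clause a single variable of its own. Samples that fire the same clauses are kept distinct by tag variables. The tags occur in one extra *idle* clause, together with a variable that is always false. The idle clause never fires.

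A sample is either *rare* or *common*. A rare sample occurs once. If there are $Q$ common samples, each occurs in at least $p\ln(2pQ)$ copies. Let $\mathcal A$ be the event that every part receives a copy of every common sample. A union bound gives $\Pr[\mathcal A]\ge1/2$, and $\mathcal A$ is independent of the placement of the rare samples.

### 5.2. Unseparated Pairs

We first choose a load threshold that exactly one part reaches with constant probability.

**Lemma 5.1.** *For all $\nu\ge1$ and $p\ge2$, there are integers $1\le\ell\le r\le\nu$ with $\ell\ge\lambda(\nu,p)/3$ and the following property. If $r$ balls are thrown into $p$ bins, then with probability at least $3/16$ exactly one bin receives $\ell$ or more.*

*Proof.* Let $\mu(r,\ell)=p\Pr[\operatorname{Bin}(r,1/p)\ge\ell]$. Choose the largest $\ell$ with $\mu(\nu,\ell)\ge1/4$, so that $1\le\ell\le\nu$. A binomial variable $B$ satisfies $\Pr[B\ge ja]\le\Pr[B\ge a]^j$, as one sees by restarting after every $a$ successes. So the maximum load of $\nu$ balls is at least $j(\ell+1)$ with probability at most $4^{-j}$. Hence $\lambda(\nu,p)\le\frac43(\ell+1)\le3\ell$.

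If $\ell=1$, take $r=1$. Otherwise take the least $r$ with $\mu(r,\ell)\ge1/4$. Write $q_j=\Pr[\operatorname{Bin}(r-1,1/p)=j]$. Then

$$\mu(r,\ell)-\mu(r-1,\ell)=q_{\ell-1}.$$

We have $q_j\le1/2$ for $1\le j\le r-1$. This is clear for $j=r-1$. For smaller $j$, comparing binomial coefficients gives $q_j^2\le4q_{j-1}q_{j+1}$, and hence $q_j\le q_{j-1}+q_{j+1}$.

Thus $\mu=\mu(r,\ell)$ lies in $[1/4,3/4]$. Let $I$ be the number of bins with load at least $\ell$. By (2),

$$\Pr[I=1]\ge\mathbb E[I-I(I-1)]\ge\mu-\mu^2\ge3/16.\qquad\square$$

**Theorem 5.2.** *For all $m,p\ge2$, there is an instance with at most $m$ clauses and $\operatorname{poly}(m,p)$ samples on which every exact solver has $\mathbb E\operatorname{viol}(\mathcal K_*)=\Omega(pm\,\lambda(m,p))$.*

*Proof.* Put $g=\lfloor p/2\rfloor\ge p/3$. For $m$ below any fixed constant, take one sample that fires nothing and $g$ samples that fire the same negative clause. With probability at least $1/2$, the first sample is alone in its part. Then $\mathcal K_*=\emptyset$ and there are $g$ violations. So we may assume that $m$ is large.

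*Parameters.* Let $t$ be the least odd integer with $t\ge12\ln(2m)$. Let $J$ be the largest odd integer with $Jt\le m/10$, and put $\nu=Jt\ge m/20$. Take $\ell$ and $r$ from Lemma 5.1. Set

$$h=3\nu,\qquad D=(h+1)/2-\ell.$$

Since $h$ is odd and $\ell\le\nu$, the number $D$ is a positive integer.

*Construction.* There are $4\nu$ negative clauses, arranged in $J$ blocks of size $4t$. The samples and positive clauses are as follows.

1. There are $r$ rare and $D$ common positive samples. Each has two positive clauses of its own and fires exactly those.
2. Each negative clause has a *group* of $g$ rare negative samples that fire only that clause.
3. For each positive clause $c$ and each $(t+1)$-subset $B$ of a block, a common negative sample fires exactly $\{c\}\cup B$.

The stated labels agree with the vote. Including the idle clause, there are $4\nu+2(r+D)+1\le9\nu\le m$ clauses. The number of samples is polynomial because a block has $16^t=m^{O(1)}$ subsets.

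*Local optima.* Assume $\mathcal A$. Suppose that $\mathcal X_i$ contains $\rho_i$ rare positive samples. Let $P_i$ be the set of clauses fired by its positive samples, so that

$$|P_i|=2(D+\rho_i)=h+1+2(\rho_i-\ell).$$

Say that a clause set *meets the quota* if it contains at least $3t$ clauses from every block. Such a set has at least $h$ negative clauses. We need three facts.

- **(a)** *$P_i$ is feasible for $\mathcal X_i$.* Each positive sample of the part fires two clauses of $P_i$, while each negative sample fires at most one.
- **(b)** *A feasible set that does not meet the quota contains $P_i$.* Such a set misses some $(t+1)$-subset $B$ of a block. Consider a positive sample of the part that fires $\{c,c'\}$. Separating it from the sample that fires $\{c\}\cup B$ requires $c'$. By symmetry, $c$ is also required.
- **(c)** *A set of negative clauses is feasible if it meets the quota and contains the clause of every group that meets $\mathcal X_i$.* Every negative sample of the part fires a clause of this set, and no positive sample does.

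If $\rho_i<\ell$, then $|P_i|\le h-1$. By (a) and (b), $P_i$ is the unique optimum.

Suppose instead that $\rho_i\ge\ell$, and that $\mathcal X_i$ meets at most $3t$ groups in each block. Then $|P_i|\ge h+1$, while (c) gives a feasible set of size $h$. By (b), every optimum consists of exactly $h$ negative clauses.

*Counting violations.* With probability at least $3/16$, exactly one part $i^*$ has $\rho_{i^*}\ge\ell$. Condition on such a placement of the rare positive samples. Each group meets $\mathcal X_{i^*}$ independently with probability at most $g/p\le1/2$. By (1) with $\mu'=9t/4$, a given block has more than $3t$ such groups with probability at most $e^{-t/12}\le1/(2m)$. So with probability at least $1/2$, no block has that many. Together with $\mathcal A$, these events have probability at least $3/64$.

When they occur, $\mathcal K_*$ consists of $h$ negative clauses and the sets $P_i$ for $i\ne i^*$. The rare positive samples in $\mathcal X_{i^*}$ fire no clause of $\mathcal K_*$. Neither do the groups of the $4\nu-h=\nu$ unselected negative clauses. Hence

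$$\operatorname{viol}(\mathcal K_*)\ge\ell\nu g.$$

Finally, $\lambda(m,p)\le20\lambda(\nu,p)\le60\ell$ and $\nu g\ge pm/60$. $\square$

### 5.3. Dictionary Errors

To force errors we need many disjoint violations. The next lemma gives each constraint of a hitting set instance its own pair of samples.

**Lemma 5.3.** *Let $F$ be a finite set. Let $\mathcal P$ be a family of nonempty subsets of $F$, and let $R_1,\dots,R_\tau$ be nonempty subsets of $F$, with repetitions allowed and $\tau\ge2$. For some $d=O(\log\tau)$, there is an instance with $|F|+2d+1$ clauses, including $F$ and $d$ "address clauses", that has $|\mathcal P|+d+2$ common samples and two rare samples for each $R_e$. Say that a part "sees" $R_e$ if it contains both of these samples. The instance has the following properties.*

1. *On $\mathcal A$, a set is feasible for $\mathcal X_i$ if and only if it contains all address clauses, hits every member of $\mathcal P$, and hits every $R_e$ that $\mathcal X_i$ sees. The same holds for $\mathcal X$, which sees every $R_e$.*
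2. *For every $\mathcal K$, we have $\operatorname{err}(\mathcal K)\ge|\{e:\mathcal K\cap R_e=\emptyset\}|$.*

*Proof.* Let $d$ be the least integer with $2^d\ge\tau+d+2$. Choose distinct sets $\alpha_0,\dots,\alpha_\tau\subseteq[d]$, each of size at least two. The negative clauses are the elements of $F$ and the address clauses $c_1,\dots,c_d$. The positive clauses are $c'_1,\dots,c'_d$. Put $A_e=\{c_j,c'_j:j\in\alpha_e\}$.

The two rare samples for $R_e$ fire $A_e$ and $A_e\cup R_e$. The first has vote zero and is positive, and the second is negative. Two common positive samples fire $\emptyset$ and $A_0$. The common negative samples fire $\{c_j\}$ for $j\in[d]$, and $A_0\cup P$ for $P\in\mathcal P$.

The samples firing $\emptyset$ and $\{c_j\}$ force the selection of $c_j$. Once all address clauses are selected, the only differently labeled pairs left are $(A_0,A_0\cup P)$ and $(A_e,A_e\cup R_e)$. These are separated exactly by the clauses of $P$ and of $R_e$, respectively. This proves property 1. The rare pairs are disjoint, which proves property 2. $\square$

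A first application shows that a constant fraction of the training set can be misclassified, whatever positive clause weights are used.

**Proposition 5.4.** *There is a constant $C$ such that for all $p\ge2$, $m\ge C\ln^2p$ and $n\ge Cpm$, some instance with $n$ samples and at most $m$ clauses has $\mathbb E\operatorname{err}(\mathcal K_*)\ge pm/24$ for every solver that returns inclusion-minimal feasible sets.*

*Proof.* Apply Lemma 5.3 with $|F|=\lfloor m/2\rfloor$ and $\mathcal P=\emptyset$, listing each singleton of $F$ exactly $p$ times. Then $d=O(\ln(pm))$, so there are at most $m$ clauses when $C$ is large. The construction needs $O(pm+p\ln^2(pm))=O(pm)$ samples. We reach $n$ by adding copies of a common sample.

On $\mathcal A$, a clause of $F$ is selected only if some part sees one of its $p$ singletons. With probability $(1-1/p)^p\ge1/4$, none is seen. Hence $\mathbb E\operatorname{err}(\mathcal K_*)\ge\frac12\cdot\frac14\cdot p|F|\ge pm/24$. $\square$

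That instance has a large MDCS optimum. The next one has a small optimum, which the parts have no reason to select.

**Theorem 5.5.** *There is a constant $C$ with the following property. Let $p\ge2$, $m\ge3$ and $k\le m$ satisfy $\min\{k,m/p\}\ge C\ln(p\ln m)$. Then there is an instance with at most $m$ clauses and MDCS optimum at most $k$ on which every exact solver has*

$$\mathbb E\operatorname{err}(\mathcal K_*)=\Omega\bigl(\min\{pm,\ p^2k\ln(em/k)/\ln p\}\bigr).$$

*Proof.* Put $\kappa=\min\{k,m/p\}$ and

$$u=2\lceil18\ln(2p)\rceil,\qquad w=\max\Bigl\{1,\Bigl\lfloor\frac{\ln(m/\kappa)}{\ln(5pu)}\Bigr\rfloor\Bigr\},\qquad M=\Bigl\lfloor\frac{\kappa}{4u}\Bigr\rfloor.$$

For large $C$ we have $\kappa\ge4u$, so $M\ge\kappa/(8u)$.

*Construction.* We apply Lemma 5.3 to $M$ disjoint *modules*. A module has $3puw/2$ *items*. It contributes to $F$ one *narrow* clause for each $w$-subset of its items, and one *wide* clause. Let $N=\binom{3puw/2}{w}\ge u$ be its number of narrow clauses.

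The module contributes to $\mathcal P$ all sets of $N-u+1$ of its narrow clauses. Hitting all these sets is equivalent to selecting at least $u$ of its narrow clauses.

For each item, form the set consisting of the wide clause and the narrow clauses that contain the item. List this set $\lfloor p/2\rfloor$ times among the $R_e$.

*Size.* The list has length $\tau\le p^2\kappa w\le p^2\kappa\ln m$. For large $C$, this gives $d\le\kappa/8$. If $w=1$, then $|F|=M(N+1)\le2puM\le p\kappa/2\le m/2$. If $w\ge2$, then $N\le(5pu)^w\le m/\kappa$, and again $|F|\le m/2$. So the instance has at most $m$ clauses.

The address clauses, together with $u$ narrow clauses and the wide clause of each module, are feasible for $\mathcal X$. The optimum is therefore at most $d+M(u+1)\le\kappa\le k$.

*Errors.* Fix a module. A given part sees each of its listed sets independently with probability $1/p^2$, and so sees at most $3uw/4$ of them in expectation. By (1), it sees more than $uw$ with probability at most $e^{-uw/36}\le1/(2p)$. Thus, with probability at least $1/4$, the event $\mathcal A$ holds and every part sees at most $uw$ sets of the module.

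Assume this. In each part, the items of the seen sets can be covered by $u$ narrow clauses. Every feasible set contains at least $u$ narrow clauses of the module in any case. As the modules are disjoint, every local optimum contains exactly $u$ narrow clauses of the module and omits its wide clause.

The merged set therefore covers at most $puw$ items of the module. It misses at least

$$\frac{puw}{2}\Bigl\lfloor\frac p2\Bigr\rfloor\ge\frac{p^2uw}{6}$$

of the module's listed sets. Summing over modules and using $\ln(5pu)=O(\ln p)$ gives

$$\mathbb E\operatorname{err}(\mathcal K_*)\ge\frac{Mp^2uw}{24}=\Omega\Bigl(\frac{p^2\kappa\ln(m/\kappa)}{\ln p}\Bigr).$$

If $\kappa=m/p$, this is $\Omega(pm)$. If $\kappa=k$, then $m/k\ge2$ and it is $\Omega(p^2k\ln(em/k)/\ln p)$. $\square$

## 6. Discussion

**Why Locality Matters.** Theorem 4.4 fails for arbitrary sets that are feasible for every part. Let $b=\lceil\log_2p\rceil$ and $m\ge8b$. Take $\lfloor m/(4b)\rfloor$ groups of $p$ positive samples. The members of a group have distinct $b$-bit names. The group has one positive clause for each bit position and bit value, fired by the members whose names match. Add $\lfloor m/4\rfloor$ negative clauses, each fired by its own group of $\lfloor p/2\rfloor$ samples.

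Given the partition, choose one member of $\mathcal X_1$ from each positive group that has one. Select all positive clauses not fired by a chosen member, and the clauses of the negative groups that meet $\mathcal X_1$. Only the all-zero cell can contain both labels. Its positive samples lie in $\mathcal X_1$ and its negative samples do not, so the set is feasible for every part. The two label counts are independent, with means $\Omega(m/b)$ and $\Omega(pm)$. This gives $\Omega(pm^2/\log p)$ violations in expectation.

**Choosing the Number of Parts.** Parts of expected size $B=n/p$ produce at most $nB/2$ constraints in expectation. By Corollary 4.3, the expected fraction of misclassified training samples is $O(m/B)$. So $O(nm/\varepsilon)$ constraints suffice for an expected error fraction $\varepsilon$. Proposition 5.4 shows that the rate $m/B$ is optimal when $B\ge Cm$ and $m\ge C\ln^2p$.

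**Restoring Exactness.** The violations of $\mathcal K_*$ can be listed by sorting the samples by their clause outputs. As in Clarkson (1995), one more solver call on these pairs makes the set feasible for all of $\mathcal X$. By Theorem 4.4, this call has $O(pm\,\lambda(m,p))$ constraints in expectation, however large $n$ is. Solved exactly, it adds no more clauses than the MDCS optimum.

**Limitations.** We analyze independent assignment to parts, not parts of exactly equal size. The bounds concern agreement with the TM on the training set, not test accuracy, and we have not optimized constants. Theorems 5.2 and 5.5 concern unit clause weights and constructed rather than trained machines. The instance in Theorem 5.5 uses up to $m^{O(\log p)}$ samples. We leave open the tight dependence of the number of violations on $k$.

## 7. Conclusion

For partition-and-merge with independently assigned samples and local exact solvers, we have shown the following.

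1. The worst-case expected number of unseparated pairs is $\Theta(pm\,\lambda(m,p))$ for all $m,p\ge2$.
2. On instances with optimum at most $k$, the worst-case expected number of dictionary errors is $\Theta(\min\{pm,\ p^2k\ln(em/k)/\ln p\})$, provided that $\min\{k,m/p\}\ge C\ln(p\ln m)$.
3. One further solver call, whose expected number of constraints is bounded independently of $n$, restores full separation.

For fixed $m$ and $p$, the loss from partitioning is bounded independently of the dataset. Better tie-breaking inside the parts improves neither worst-case bound by more than a constant factor.

## References

Almuallim, H. and Dietterich, T. G. Learning Boolean concepts in the presence of many irrelevant features. *Artificial Intelligence*, 69, 1994.

Beretta, L., Harms, N., and Koch, C. Feature selection and junta testing are statistically equivalent. arXiv:2505.04604, 2025.

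Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Occam's razor. *Information Processing Letters*, 24, 1987.

Clarkson, K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

Dubhashi, D. and Ranjan, D. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13, 1998.

Gärtner, B. and Welzl, E. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 2001.

Ghosh, B. and Meel, K. S. IMLI: An incremental framework for MaxSAT-based learning of interpretable classification rules. In *AIES*, 2019.

Granmo, O.-C. The Tsetlin Machine: A game theoretic bandit driven approach to optimal pattern recognition with propositional logic. arXiv:1804.01508, 2018.

Hanneke, S. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17, 2016.

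Loh, P.-S., Pikhurko, O., and Sudakov, B. Maximizing the number of $q$-colorings. *Proceedings of the London Mathematical Society*, 101, 2010.

Raab, M. and Steger, A. "Balls into bins": A simple and tight analysis. In *RANDOM*, 1998.

Simon, H. U. An almost optimal PAC algorithm. In *COLT*, 2015.

Szeider, S. MaxSAT-based compression for Tsetlin Machines. In *ICML*, PMLR 306, 2026.
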